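# How Many Features Does Linear Attention Need? Sharp Spectral Laws for Linearizing Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention replaces the growing cache of softmax attention by a state of fixed width. We determine how large this width must be in order to reproduce the weights of a softmax head. Tokens come from a two-staged sampling process with controlled likelihood ratios to a Gaussian, and $s_1,\dots,s_d$ are the singular values of the query–key matrix. On contexts of length $n$, the optimal width is governed by $\min\{n,e^{\mathsf S}\}$, where
$$\mathsf S=\tfrac12\sum_j\big[\log(1+s_j^2)+s_j^2\log(1+s_j^{-2})\big].$$
When $\mathsf S\gg\log d$, this exponent is correct up to an absolute factor for every spectrum. It is exact to first order when singular values of order one contribute little to it. The lower bound allows features of either sign that depend arbitrarily on the context, so it covers gated and delta-rule recurrences. The upper bound is attained by an explicit, fixed feature map. Nonnegative features obey a different law. For a flat spectrum with score variance $1\ll\sigma^2\ll d$, the optimal widths on long contexts are $(d/\sigma^2)^{(1/2+o(1))\sigma^2}$ for signed features and $e^{(1+o(1))\sigma\sqrt d}$ for nonnegative ones.

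## 1 Introduction

A softmax attention head [1] compares each query with every token of its context, so its memory grows with the context length. Linear attention [2, 3] uses a sum of $m$ products of query features and key features instead, and stores a state of width $m$. Gated and delta-rule models [4–6] let the key features depend on the rest of the context. These models are cheap at inference time, and much effort goes into converting pretrained softmax heads into them [7, 8].

Liu and Zhou [9] study linear transformers under the two-staged sampling process of domain generalization [10]. They observe that the query–key matrices of a large language model have rapidly decaying singular values, and they derive approximation and generalization rates from such decay. They propose to design the features of a converted model from this spectrum. Their results are upper bounds, and they leave open the question that decides whether conversion can work. *Given the spectrum of a head, what width is necessary and sufficient, and which features attain it?* The known lower bounds for feature maps concern special constructions, worst-case inputs or fixed dimension [11–13].

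We answer this question for typical inputs, with constants that do not depend on the dimension. The contributions are the following.

- **A law for arbitrary features.** We bound the optimal width from both sides by an explicit spectral entropy $\mathsf S$ (Theorem 1). The lower bound holds for every linear recurrence, at finite context length, and at every nontrivial accuracy.
- **An optimal feature map.** The bound is attained by truncating the Hermite expansion of the *square root* of the attention kernel and then squaring. Where our bounds meet, gating and adaptation to the context cannot improve on this fixed map to first order in the exponent.
- **A law for nonnegative features.** For features such as those of [2, 3, 7], the exponent is governed by $\sum_j\operatorname{arsinh}s_j$ (Theorem 2). At a large constant score variance and on long contexts, signed features need width polynomial in $d$, while nonnegative features need width exponential in $\sqrt d$.
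- **Two thresholds.** For a flat spectrum, width $n^{1-o(1)}$ is necessary until the context length reaches $e^{\mathsf S}$ (Corollary 1). For $s_j\propto j^{-\theta}$, the two kinds of features have exponents of the same order exactly when $\theta>1$ (Corollary 2).

Section 2 formulates the problem. Section 3 states the results and sketches the proofs, and Section 4 discusses related work. The complete proofs are in the appendices.

## 2 Linear Transformers and Formulations for Linear Conversion

### 2.1 Linear Mixers

Let $A\in\mathbb R^{D\times D}$ be the scaled query–key matrix of a head, and let $d\ge1$ be its rank. Given a query $x$, a context $Y=(y_1,\dots,y_n)$ and values $v_1,\dots,v_n$, the head returns $\sum_i a_i(x)v_i$, where
$$a_i(x)=\frac{\exp(x^TAy_i)}{\sum_{l=1}^n\exp(x^TAy_l)}.$$

**Definition 1.** A *linear mixer of width $m$* produces weights
$$\hat a_i(x)=\sum_{l=1}^m\phi_l(x;Y)\,\psi_l(i;Y),\qquad 1\le i\le n,$$
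where $\phi_l,\psi_l$ are arbitrary measurable real functions. The mixer is *nonnegative* if all $\phi_l,\psi_l\ge0$. It is a *kernel mixer* if
$$\hat a_i(x)=\frac{\phi(x)^T\psi(y_i)}{\sum_l\phi(x)^T\psi(y_l)}$$
for fixed maps $\phi,\psi:\mathbb R^D\to\mathbb R^m$ with $\phi(x)^T\psi(y)\ge0$ everywhere. We set $0/0=0$.

**Remark 1.** Kernel mixers are the usual normalized linear attention. The general definition also contains every recurrence $H_t=G_tH_{t-1}+k_tv_t^T$ with output $H_n^Tq(x)$, where $G_t\in\mathbb R^{m\times m}$ and $k_t\in\mathbb R^m$ are any functions of the context. Its weights are $q(x)^TG_n\cdots G_{i+1}k_i$. This includes the models of [4–6]. Widths add when heads are summed. Keeping $m'$ tokens exactly, chosen before the query is seen, adds $m'$ to the width.

### 2.2 Two-Staged Sampling Framework

**Definition 2.** In the first stage, a *task* $(\mu,\rho)$, consisting of a query distribution and a context distribution on $\mathbb R^D$, is drawn from a meta probability measure. In the second stage, $x\sim\mu$ and $y_1,\dots,y_n\sim\rho$ are drawn independently. The *conversion loss* of a mixer is
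$$\mathcal E=\mathbb E\sum_{i=1}^n|a_i(x)-\hat a_i(x)|=\mathbb E\sup_{\|v_i\|\le1}\Big\|\sum_i\big(a_i(x)-\hat a_i(x)\big)v_i\Big\|.$$
For $0<\varepsilon<1$, let $m_\pm=m_\pm(\varepsilon,n)$ be the least width of a linear mixer with $\mathcal E\le\varepsilon$. Let $m_+=m_+(\varepsilon,n)$ be the least width of a nonnegative one. These mixers may depend on the task.

**Remark 2.** The process of [9] has $\mu=\rho$. The loss compares attention weights, as attention distillation does [7]. Zero weights have loss $1$, so $\varepsilon<1$ is the whole nontrivial range. Keeping every token gives $m_\pm\le m_+\le n$.

### 2.3 Spectral Quantities

Let $s_1\ge\dots\ge s_d>0$ be the singular values of $A$, and put $r_j=s_j/\sqrt{1+s_j^2}$. For Gaussian tokens, the $r_j$ are the canonical correlations between a query and the key it attends to. The two exponents are
$$\mathsf S=\frac12\sum_{j=1}^d\big[\log(1+s_j^2)+s_j^2\log(1+s_j^{-2})\big],\qquad \mathsf W_k=\sum_{j=1}^k\operatorname{arsinh}s_j .$$
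The error terms involve
$$\mathsf N=\sum_jr_j^2,\qquad \mathsf V=\sum_jr_j^2\log^2(e/r_j),\qquad \sigma^2=\sum_js_j^2,\qquad \kappa=\sum_js_j^2r_j^2 .$$
Here $\sigma^2$ is the variance of a score for standard Gaussian tokens.

## 3 Main Results

Let $\rho_0$ be the standard Gaussian measure on $\mathbb R^D$. Write $w_\mu=d\mu/d\rho_0$ and $w_\rho=d\rho/d\rho_0$.

**Assumption 1.** For some $B\ge1$ and $\gamma>1$, one of the following holds.

- (a) Almost surely, $w_\mu\le B$ and $B^{-1}\le w_\rho\le B$.
- (b) $\mathbb E\big(\|w_\mu\|_{L^\gamma(\rho_0)}+\|w_\rho\|_{L^\gamma(\rho_0)}\big)\le B$ and $\sum_js_j^4\le\big(\frac{\gamma-1}{4\gamma}\big)^2$.

Assumption 1 is in force throughout. The letter $C$ denotes a sufficiently large constant depending only on $\varepsilon,B,\gamma$, and $C_0$ denotes an absolute constant. Both may change between occurrences. We consider context lengths with
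$$\log n\ge\tfrac12\sigma^2+C(1+\sigma+\kappa).\tag{1}$$

**Remark 3.** Case (a) allows every spectrum. It covers centered Gaussian queries and keys with covariances $\Sigma_q,\Sigma_k$, after $A$ is replaced by $\Sigma_q^{1/2}A\Sigma_k^{1/2}$. The moment condition in (b) follows from the likelihood ratio assumption of [9] after rescaling. For $s_j=\sigma/\sqrt d$, the spectral condition in (b) allows $\sigma^2$ up to a constant times $\sqrt d$. The leading term of (1) is the freezing point $\sigma^2=2\log n$ of the random energy model [14], beyond which softmax concentrates on a few keys.

### 3.1 Arbitrary Features

**Theorem 1.** *Let $0<\varepsilon<1$.*

*(i) There is a kernel mixer, depending only on $A,\varepsilon,B,\gamma$, whose loss is at most $\varepsilon$ for every $n$ satisfying (1), and whose width satisfies*
$$\log m\le\mathsf S+\tfrac32\mathsf N+C\sqrt{\mathsf V}.$$

*(ii) For each $0<\delta<1$ there is $C_\delta$, depending only on $\delta$, such that for every $n$ satisfying (1),*
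$$\log m_\pm\ge(1-\delta)\min\Big\{\mathsf S_\delta-C\big(1+\sqrt{\mathsf V}\big),\ \ \log n-C(1+\kappa)-C_\delta\Big\},$$
*where $\mathsf S_\delta=\max\{\mathsf S-C_\delta\mathsf N,\ \mathsf N/2\}$.*

**Remark 4.** We always have $\mathsf S_\delta\ge\mathsf S/(1+2C_\delta)$, $\mathsf N\le\mathsf S$ and $\mathsf V\le C_0(1+\mathsf S)\log(2d)$ (Appendix C). Hence, for every spectrum and all sufficiently large $n$,
$$\mathsf S/C_0-C\log(2d)\le\log m_\pm\le3\mathsf S+C\log(2d).$$
If $1+\mathsf N+\sqrt{\mathsf V}=o(\mathsf S)$, then $\log m_\pm=(1+o(1))\mathsf S$ on long contexts. This is the case when $s_1\to0$ and $\mathsf S\gg\log(2d)$. It is also the case for geometric spectra $s_j=\lambda e^{-cj}$ as $\lambda\to\infty$.

### 3.2 Nonnegative Features

**Theorem 2.** *Let $0<\varepsilon<1$ and $1\le k\le d$.*

*(i) Suppose $\sum_{j>k}s_j^2\le1/C$. There is a nonnegative kernel mixer, depending only on $A,k,\varepsilon,B,\gamma$, whose loss is at most $\varepsilon$ for every $n$ satisfying (1), and whose width satisfies*
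$$\log m\le\mathsf W_k+C\sqrt k.$$

*(ii) For every $n$ satisfying (1),*
$$m_+\ge\min\Big\{e^{\mathsf W_k-C\sqrt k},\ \ \frac{n\,e^{-C(1+\kappa)}}{k^{3/2}\log^3(2n)}\Big\}.$$

In particular, $|\log m_+-\mathsf W_d|\le C\sqrt d$ on long contexts.

### 3.3 Flat and Decaying Spectra

In both corollaries, $\varepsilon,B,\gamma$ are fixed.

**Corollary 1.** *Let $s_j=\sigma/\sqrt d$ for all $j$, with $\sigma\to\infty$ and $\sigma^2=o(d)$. Suppose $\liminf\sigma^{-2}\log n>1/2$. Then*
$$\log m_\pm=(1+o(1))\min\Big\{\frac{\sigma^2}{2}\log\frac d{\sigma^2},\ \log n\Big\},\qquad \log m_+=(1+o(1))\min\big\{\sigma\sqrt d,\ \log n\big\}.$$

For fixed $\sigma\ge1$, large $d$ and long contexts, the theorems similarly give $m_\pm=d^{\sigma^2/2+O(\sigma)}$ and $m_+=e^{(\sigma+O(1))\sqrt d}$.

**Corollary 2.** *Suppose Assumption 1(a) holds and $s_j=\lambda j^{-\theta}$ with $\theta>1/2$. Take first $\lambda$, then $d$, then $n$ sufficiently large. With constants independent of $\lambda,d,n$,*
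$$\log m_\pm\asymp\lambda^{1/\theta},\qquad \log m_+\asymp\begin{cases}\lambda^{1/\theta},&\theta>1,\\ \lambda\log\lambda,&\theta=1,\\ \lambda^{1/(2\theta-1)},&1/2<\theta<1.\end{cases}$$

### 3.4 Proof Sketch

For Gaussian tokens, a query and the key it attends to form a correlated Gaussian pair. Let $M$ be its density with respect to the product of its marginals. Conversion amounts to approximating sampled columns of $M$ in $L^1$ by functions from an $m$-dimensional space. For the upper bound we approximate $\sqrt M$ in $L^2$ and square the result.

The lower bound is harder, because singular values do not control approximation in $L^1$. We construct a test kernel $F$ with $|F|\le1$ that is close to $1$ on typical attended pairs. Its norm from $L^p$ to $L^2$ is about $e^{-\mathsf S/2}$, for $p$ close to $1$. A good approximant has correlation bounded below with $F$. A trace inequality bounds this correlation by about $m^{1/2+1/p'}\|F\|_{p\to2}$, where $p'$ is the conjugate exponent. So $m$ is at least about $e^{\mathsf S}$.

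The kernel $F$ comes from an analytic family. For a coordinate pair $(u,v)$ with small correlation $r$, the family is
$$F_z(u,v)=\big(1+r\sinh(\ell z)\,uv\big)\exp\Big(-\tfrac{r^2}{4}(1-e^{-2\ell z})u^2v^2\Big),\qquad \ell\approx\log(1/r).$$
It is bounded pointwise on $\operatorname{Re}z=0$ and as an operator on $\operatorname{Re}z=1$. Its mean derivative at $0$ is about $\frac12r^2\log(1/r)$, which is half the contribution of that coordinate to $\mathsf S$. A contour shift turns the sum of these derivatives into the decay of the operator norm. A chaining argument then transfers the norm bound to a finite context, uniformly over all features.

## 4 Related Works and Discussions

### 4.1 Approximation Rank of Attention

Upper bounds on the width come from random features [3], polynomial approximation [15], degrees of freedom [8] and Gaussian eigenfunctions [9].

The closest formulation to ours is that of Sui, Zhang and Tang [11], who study the least rank that approximates an attention matrix in row-wise $\ell_1$ error. Their exponent is sharp in the worst case at fixed dimension, and their constants depend on the dimension. Otsuka et al. [12] prove exponential lower bounds on the worst-case kernel error of unbiased random features. Opazo [13] proves an exponential lower bound for tokenwise features with a nonnegative kernel, on a Boolean problem with three tokens. Theorem 1 treats typical inputs in any dimension and puts no restriction on the features.

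Coresets and streaming algorithms [16, 17] preserve the output for the particular values that are stored. This is a different requirement from preserving the weights, and for special values it can be much easier. For example, with Gaussian tokens and values linear in the tokens, softmax attention becomes linear in the long-context limit [18].

### 4.2 Common Information and Sources of the Method

The quantity $\mathsf W_d$ is Wyner's common information [19] of the Gaussian query–key pair. Its formula is known [20, 21], as is its relation to nonnegative rank; see [22]. Theorem 2(i) is Wyner's covering argument, and the Gaussian inequality in Appendix A.4 is a functional form of the one used by Sula and Gastpar [21]. Theorem 2 adds the link to attention and a lower bound at finite context length for features that depend on the context. To our knowledge, the law for signed features is new even for the Gaussian kernel $M$ itself.

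Approximating the square root of a distribution is an idea from quantum sampling [23]. Comparing approximate rank with factorization norms is standard in communication complexity [24]. Our use of an analytic family follows Stein's interpolation method [25], and Lemma 4 follows the symmetrization scheme of Guédon and Rudelson [26].

### 4.3 Activation Functions for Linear Conversion

Nonnegative features are usually chosen to keep the normalizing denominator positive. A nonnegative *kernel* is enough for that purpose, and Corollary 1 shows that the difference matters. The kernel in Theorem 1(i) is a square, and its query features are the monomials of bounded weighted degree in the singular coordinates. A weak direction $j$ has weight about $\log(4/s_j^2)$. For a flat spectrum the degree is $(1/2+o(1))\sigma^2$. This supports polynomial designs such as [27, 28], and it specifies which monomials to keep.

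### 4.4 Conclusion

The width needed to reproduce a softmax head on near-Gaussian tokens can be read from its query–key spectrum. It is governed by $\mathsf S$ for signed features and by $\mathsf W_k$ for nonnegative features. When singular values of order one dominate, we determine the signed exponent only up to a constant factor. Our results concern the weights of one head. They do not cover query-dependent sparse attention, contexts shorter than (1), or the end-to-end loss of a deep network.

## Appendix A. Proof Details

### A.1 Notation and Cited Results

Rotating queries and keys separately, we take $A=\operatorname{diag}(s_1,\dots,s_d,0,\dots,0)$.

It suffices to treat a single task, with both $L^\gamma$ norms at most $B$ in case (b). Indeed, the tasks with norms at most $B/t$ have probability at least $1-t$. A mixer of loss $\varepsilon$ has conditional loss at most $\varepsilon/(1-t)$ on one of them. In the other direction, our kernel mixers do not depend on the task, and they have loss at most $2$ on every task. Choosing $t$ small changes only $\varepsilon$ and $B$.

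Define
$$L_0(x,y)=e^{x^TAy-\|Ax\|^2/2},\qquad Z(x)=\int L_0(x,y)\,d\rho(y),\qquad L=L_0/Z,$$
and the probability measures $P_0=L_0\cdot(\rho_0\otimes\rho_0)$ and $P=L\cdot(\mu\otimes\rho)$. Then $dP/dP_0=w_\mu(x)w_\rho(y)/Z(x)$.

Under $P_0$, the vector $y-Ax$ is standard Gaussian and independent of $x$. So $y$ has law $\nu_0=N(0,I+A^2)$. Put $\omega=d\nu_0/d\rho_0$.

Values play no further role, and we write $u_j=x^{(j)}$ and $v_j=y^{(j)}/\sqrt{1+s_j^2}$ for the normalized coordinates. Under $P_0$, the $(u_j,v_j)$ are independent standard Gaussian pairs with correlations $r_j$. Let $M_j$ be the density of the $j$th pair with respect to the product of its marginals, and let $M=\prod_jM_j$. Then $L_0=M\omega$ and $\int M(x,y)\,d\rho_0(x)=1$. With the independent standard Gaussians $g_{j,\pm}=(u_j\pm v_j)/\sqrt{2(1\pm r_j)}$, we have
$$\log M_j=-\tfrac12\log(1-r_j^2)+\tfrac{r_j}2\big(g_{j,+}^2-g_{j,-}^2\big).\tag{2}$$
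This has mean $\frac12\log(1+s_j^2)$ and variance $r_j^2$.

Norms $\|\cdot\|_p$ and pairings $\langle\cdot,\cdot\rangle$ of functions of $x$ refer to $\rho_0$. A kernel $G$ acts by $Gf(y)=\langle G(\cdot,y),f\rangle$, and $\|G\|_{p\to q}$ is its norm from $L^p(\rho_0)$ to $L^q(\nu_0)$. We use the following facts.

**(F1) Hypercontractivity** [29]. The Gaussian noise operator $U_\tau$ multiplies the $k$th Hermite polynomial by $\tau^k$. It is a contraction from $L^p$ to $L^q$ if $1<p\le q$ and $\tau^2\le(p-1)/(q-1)$.

**(F2) Reverse hypercontractivity** [30]. If all $r_j\le1/2$, then $P_0(E'\times E)\ge\rho_0(E')^2\nu_0(E)^2$ for all Borel sets $E',E$.

**(F3) Tensorization.** For $p\le q$, the $L^p\to L^q$ norm of a tensor product of kernels is at most the product of their norms. This follows from Minkowski's integral inequality.

**(F4) Covering numbers** [31, Theorem 4]. Let $1<p\le2$ and $\|\xi_i\|_{p'}\le1$ for $i\le n$. For $0<t\le1$, the set $\{(\langle\xi_i,f\rangle)_{i\le n}:\|f\|_p\le1\}$ has a $t$-cover in the maximum norm with log-cardinality at most $C_0p't^{-2}\log(2n/t)$. The result is stated there for $\ell_p$. It extends to $L^p$ by approximating the $\xi_i$ by simple functions.

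**(F5) Truncation** (compare [32]). If $U,U_1,\dots,U_n\ge0$ are i.i.d. with mean $1$, then for $t>0$,
$$\mathbb E\Big|\frac1n\sum_iU_i-1\Big|\le2\,\mathbb E\big[U1_{U>t}\big]+\sqrt{t/n}.$$
This holds because $U1_{U\le t}$ has variance at most $t$.

### A.2 Distribution Shift and Second-Stage Sampling

Fix $\epsilon=\min\{\varepsilon,1-\varepsilon\}/50$.

**Lemma 1.** *There are $K=K(\epsilon,B,\gamma)\ge1$ and sets $\mathcal X_0,\mathcal Y_0$ such that $w_\mu\le K$ and $Z\ge1/K$ on $\mathcal X_0$, $w_\rho\le K$ on $\mathcal Y_0$, and*
$$\mu(\mathcal X_0^c)\le\epsilon,\qquad \sup_{\mathcal X_0}\frac{w_\mu}{Z}\cdot\int_{\mathcal Y_0^c}w_\rho\,d\nu_0\le\epsilon.$$
*Consequently, $P(\mathcal X_0\times\mathcal Y_0)\ge1-2\epsilon$, and $P\le K^3P_0$ on $\mathcal X_0\times\mathcal Y_0$.*

*Proof.* In case (a), take $K=B$ and $\mathcal X_0=\mathcal Y_0=\mathbb R^D$.

In case (b), put $q=2\gamma/(\gamma-1)>2$. Then $\sum_js_j^4\le(2q)^{-2}$ and all $r_j\le1/2$. For $a\in\{-1,q\}$, Gaussian integration gives
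$$\int\omega^a\,d\rho_0=\prod_j(1+s_j^2)^{-(a-1)/2}\big(1-(a-1)s_j^2\big)^{-1/2}\le\exp\Big(\frac{q^2}2\sum_js_j^4\Big)\le2,$$
since the terms of order $s_j^2$ cancel in the logarithm.

Let $E=\{w_\rho\ge1/2\}$. Hölder's inequality gives $1/2\le\rho(E)\le B\rho_0(E)^{2/q}$. Cauchy–Schwarz and the case $a=-1$ give $\rho_0(E)^2\le2\nu_0(E)$. So $\nu_0(E)$ is bounded below in terms of $B,\gamma$. For $E'=\{Z<t\}$, (F2) gives
$$t\rho_0(E')\ge\int_{E'}Z\,d\rho_0\ge\tfrac12P_0(E'\times E)\ge\tfrac12\rho_0(E')^2\nu_0(E)^2.$$
Hence $\mu(Z<t)\le B\big(2t/\nu_0(E)^2\big)^{2/q}$. Also $\mu(w_\mu>1/t)\le B^\gamma t^{\gamma-1}$. So for a small $t=t(\epsilon,B,\gamma)$, the set $\mathcal X_0=\{Z\ge t,\ w_\mu\le1/t\}$ has $\mu(\mathcal X_0^c)\le\epsilon$.

Finally, Hölder's inequality and the case $a=q$ give $\int w_\rho^{(\gamma+1)/2}\,d\nu_0\le2B^{(\gamma+1)/2}$. Take $\mathcal Y_0=\{w_\rho\le K\}$, with $K\ge1/t$ so large that $2t^{-2}B^{(\gamma+1)/2}K^{-(\gamma-1)/2}\le\epsilon$. The last two claims follow from the formula for $dP/dP_0$. ∎

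Put $\epsilon_0=\epsilon/K^3$ and $Z_n(x)=\frac1n\sum_iL(x,y_i)$. Note that $a_i=L(x,y_i)/(nZ_n)$.

**Lemma 2.** *Under (1), $\mathbb E|Z_n(x)-1|\le7\epsilon$. Moreover, $\nu_0(\omega>\Omega)\le\epsilon_0$ for $\Omega=e^{C(1+\kappa)}$.*

*Proof.* Since $s_j^2=r_j^2+s_j^2r_j^2\le1+\kappa$, we have
$$\sum_js_j^4=\sum_js_j^2r_j^2(1+s_j^2)\le(1+\kappa)^2.$$
Under $P_0$, $\log L_0$ has mean $\sigma^2/2$ and variance $\sigma^2+\frac12\sum_js_j^4$. By Chebyshev's inequality, $P_0(L_0>t/K)\le\epsilon_0$ for $\log t=\sigma^2/2+C(1+\sigma+\kappa)$. Lemma 1 then gives $P(L>t)\le3\epsilon$. Applying (F5) for each $x$ gives $\mathbb E|Z_n-1|\le6\epsilon+\sqrt{t/n}\le7\epsilon$.

Under $\nu_0$, $\log\omega=\frac12\sum_j\big(s_j^2v_j^2-\log(1+s_j^2)\big)$. Its mean is at most $\kappa/2$, because $\log(1+s_j^2)\ge r_j^2$. Its variance is at most $(1+\kappa)^2$. Chebyshev's inequality gives the second claim. ∎

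Let $\mathcal Y_1=\mathcal Y_0\cap\{\omega\le\Omega\}$, and define
$$\beta=\omega1_{\mathcal Y_1},\qquad\beta_i=\beta(y_i),\qquad \Lambda_i(x)=1_{\mathcal X_0}(x)1_{\mathcal Y_1}(y_i)\,w_\mu(x)L(x,y_i).$$
By Lemma 1,
$$\Lambda_i\le K^2\beta_iM(\cdot,y_i),\qquad\|\Lambda_i\|_1\le K^2\beta_i,\qquad\beta\le\Omega,\qquad\beta\,d\rho\le K\,d\nu_0.\tag{3}$$
In particular, $\mathbb E\beta_i\le K$.

**Lemma 3.** *(a) If $|F|\le1$ and $\int(1-F)\,dP_0\le\epsilon_0$, then*
$$\mathbb E\frac1n\sum_i\langle\Lambda_i,F(\cdot,y_i)\rangle\ge1-4\epsilon.$$

*(b) Suppose (1) holds and a mixer of width $m$ has loss at most $\varepsilon$. Then there are functions $T_i=\sum_{l\le m}\psi_{il}f_l$, depending on $Y$, with*
$$\|T_i\|_1\le2K^2\beta_i,\qquad\mathbb E\frac1n\sum_i\|\Lambda_i-T_i\|_1\le\varepsilon+7\epsilon.$$
*For a nonnegative mixer, all $\psi_{il},f_l\ge0$.*

*Proof.* (a) The left side is $\int_{\mathcal X_0\times\mathcal Y_1}F\,dP$. This is at least $P(\mathcal X_0\times\mathcal Y_1)-K^3\epsilon_0\ge1-4\epsilon$.

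(b) Start with $T_i=1_{\mathcal X_0}1_{\mathcal Y_1}(y_i)\,w_\mu\,n\hat a_i$. Since $\sum_i|a_i-L(x,y_i)/n|=|Z_n-1|$, Lemma 2 gives the error bound. Now replace $T_i$ by $0$ whenever $\|T_i\|_1>2\|\Lambda_i\|_1$. This does not increase the error. ∎

The next lemma lets us handle features that depend on the context.

**Lemma 4.** *Let $1<p\le2$, and let $G$ be a real kernel with $\|G(\cdot,y)\|_{p'}\le1$ for all $y$. Let $\Phi:\mathbb R\to\mathbb R$ be $\Gamma$-Lipschitz with $\Phi(0)=0$. Then*
$$\mathbb E\sup_{\|f\|_p\le1}\frac1n\sum_i\beta_i\Phi\big(Gf(y_i)\big)^2\le2K\sup_{\|f\|_p\le1}\int\Phi(Gf)^2\,d\nu_0+C_0\Gamma^2p'\,\Omega\,\frac{\log^3(2n)}n.$$

*Proof.* By scaling, take $\Gamma=1$. Put $b_i=\beta_i/\Omega\in[0,1]$, and let
$$\mathcal U=\{(Gf(y_i))_i:\|f\|_p\le1\}\subset[-1,1]^n,\qquad\Sigma=\sup_{z\in\mathcal U}\sum_ib_i\Phi(z_i)^2.$$
For $z,z'\in\mathcal U$, the vector with entries $b_i\big(\Phi(z_i)^2-\Phi(z_i')^2\big)$ has Euclidean norm at most $2\sqrt\Sigma\,\|z-z'\|_\infty$. Its $\ell_1$ norm is at most $2n\|z-z'\|_\infty$.

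Condition on $Y$ and let $\varsigma_i$ be independent random signs. Dudley's chaining, stopped at scale $1/n$, and (F4) give
$$\mathbb E_\varsigma\sup_{z\in\mathcal U}\sum_i\varsigma_ib_i\Phi(z_i)^2\le C_0+C_0\sqrt\Sigma\int_{1/(2n)}^1\frac{\sqrt{p'\log(2n)}}t\,dt\le C_0+C_0\sqrt{\Sigma\,p'\log^3(2n)}.$$
Let $\Sigma_0=\sup_f\mathbb E\sum_ib_i\Phi(Gf(y_i))^2$. By symmetrization and Jensen's inequality,
$$\mathbb E\Sigma\le\Sigma_0+C_0+C_0\sqrt{p'\log^3(2n)\,\mathbb E\Sigma}.$$
Hence $\mathbb E\Sigma\le2\Sigma_0+C_0p'\log^3(2n)$. Multiply by $\Omega/n$ and use $\beta\,d\rho\le K\,d\nu_0$. ∎

### A.3 Theorem 1(ii): Lower Bound for Arbitrary Features

Below, $C_p$ denotes a constant depending only on $p$.

**Lemma 5.** *For each $1<p\le2$ there is a real kernel $F$ with $|F|\le1$, $\int(1-F)\,dP_0\le\epsilon_0$ and*
$$\|F\|_{p\to2}^2\le\exp\Big(-\max\{\mathsf S-C_p\mathsf N,\ \mathsf N/2\}+C\big(1+\sqrt{\mathsf V}\big)\Big).$$

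*Proof.* **Step 1: one coordinate.** Fix $j\le d$, and write $r=r_j$ and $(u,v)=(u_j,v_j)$. We construct kernels $F^{(j)}_z(u,v)$ which, for each $(u,v)$, are entire in $z$ and bounded on $0\le\operatorname{Re}z\le1$. For some numbers $c_j,\delta_j\ge0$ and all real $t$, they will satisfy
$$|F^{(j)}_{\mathrm it}|\le1,\qquad\big|\mathbb E_{P_0}F^{(j)}_{\mathrm it}-e^{\mathrm itc_j}\big|\le C_0t^2r^2\log^2(e/r),\qquad\|F^{(j)}_{1+\mathrm it}\|_{p\to2}\le e^{\delta_j}.\tag{4}$$

*Type I, available for every $r$.* Take $F^{(j)}_z=M_j^{z/2}$, $c_j=\frac14\log(1+s_j^2)$ and $\delta_j=0$. The first property is clear, and the second follows from (2). For the third, $M_j^{1/2}(u,\cdot)$ has $L^2$ norm $1$ for every $u$. So Minkowski's inequality gives $\|F^{(j)}_{1+\mathrm it}f\|_2\le\|f\|_1\le\|f\|_p$.

*Type II, available for $r\le\eta/e$, where $\eta=\sqrt{p-1}$.* Put $\ell=\log(\eta/r)\in[1,\log(1/r)]$ and
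$$\zeta(z)=r\sinh(\ell z),\qquad\xi(z)=\tfrac{r^2}4\big(1-e^{-2\ell z}\big),\qquad F_z^{(j)}=(1+\zeta uv)\,e^{-\xi u^2v^2}.$$
On the strip we have $|\zeta|\le\eta$, $\operatorname{Re}\xi\ge0$ and $|\xi|\le r^2/2$. In particular, $|e^{-\xi u^2v^2}-1|\le r^2u^2v^2/2$.

At $z=\mathrm it$, the number $\zeta=\mathrm ir\sin(\ell t)$ is imaginary and $\operatorname{Re}\xi=|\zeta|^2/2$. Hence
$$|F^{(j)}_{\mathrm it}|^2=\big(1+|\zeta|^2u^2v^2\big)e^{-|\zeta|^2u^2v^2}\le1.$$

Next, let $g(t)=\mathbb E_{P_0}F^{(j)}_{\mathrm it}$. Since $\mathbb E\,uv=r$ and $\mathbb E\,u^2v^2=1+2r^2$, we have
$$g(0)=1,\qquad g'(0)=\mathrm ic_j,\qquad\text{where }c_j=\ell r^2\big(\tfrac12-r^2\big).$$
The second derivative of the kernel in $z$ is
$$\Big[\zeta''uv-2\zeta'\xi'u^3v^3+(1+\zeta uv)\big(\xi'^2u^4v^4-\xi''u^2v^2\big)\Big]e^{-\xi u^2v^2}.$$
On the imaginary axis, $|\zeta^{(k)}|\le r\ell^k$ and $|\xi^{(k)}|\le r^2\ell^k$ for $k=1,2$. Also $|\mathbb E\,uv\,e^{-\xi u^2v^2}|\le r+C_0r^2$. Therefore $|g''|\le C_0r^2\ell^2$. Taylor's formula for $g(t)$ and $e^{\mathrm itc_j}$ gives the second property.

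For the third property, let $\hat f_0,\hat f_1$ be the first two Hermite coefficients of $f$. The kernel $1+\zeta uv$ maps $f$ to $\hat f_0+\zeta\hat f_1v$. By (F1),
$$|\hat f_0|^2+|\zeta|^2|\hat f_1|^2\le\|U_\eta f\|_2^2\le\|f\|_p^2.$$
The difference between $F_z^{(j)}$ and $1+\zeta uv$ is at most $\frac{r^2}2(1+|uv|)u^2v^2$ in modulus. By Hölder's inequality, its norm from $L^p$ to $L^2$ is at most $C_pr^2$. So we may take $\delta_j=C_pr^2$.

**Step 2: the product.** Let $F_z=\prod_jF_z^{(j)}$ and $c=\sum_jc_j$. By independence and (4),
$$\big|e^{-\mathrm itc}\,\mathbb E_{P_0}F_{\mathrm it}-1\big|\le\min\{2,\ C_0\mathsf Vt^2\}.$$
For $\Delta\ge1$, let $h(t)=(1-\cos\Delta t)/(\pi\Delta t^2)$. This is the Fejér kernel, an entire function and a probability density on $\mathbb R$. Define
$$F=\operatorname{Re}\int_{\mathbb R}h(t)\,e^{-\mathrm itc}F_{\mathrm it}\,dt.$$
Then $|F|\le1$, and
$$\int(1-F)\,dP_0\le\frac2{\pi\Delta}\int_{\mathbb R}\min\{2t^{-2},C_0\mathsf V\}\,dt\le\frac{C_0\sqrt{\mathsf V}}\Delta.$$
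This is at most $\epsilon_0$ for $\Delta=1+C_0\sqrt{\mathsf V}/\epsilon_0$.

For $|\operatorname{Im}t|\le1$ we have $|h(t)|\le2e^\Delta/(\pi\Delta|t|^2)$. So for each $(x,y)$ we may move the contour to $\mathbb R-\mathrm i$, which gives
$$F=\operatorname{Re}\int_{\mathbb R}h(t-\mathrm i)\,e^{-(1+\mathrm it)c}F_{1+\mathrm it}\,dt.$$
By (4) and (F3),
$$\|F\|_{p\to2}^2\le4\exp\Big(2\Delta-2\sum_j(c_j-\delta_j)\Big).$$

**Step 3: choice of types.** Using Type I for every $j$ gives $2\sum_j(c_j-\delta_j)=\frac12\sum_j\log(1+s_j^2)\ge\mathsf N/2$.

Alternatively, use Type II whenever it is available. Let $\mathsf S_j=\frac12\log(1+s_j^2)+s_j^2\log(1/r_j)$ be the $j$th term of $\mathsf S$.

- If $r_j\le\eta/e$, then $\mathsf S_j\le r_j^2\log(1/r_j)+C_0r_j^2$ and $2(c_j-\delta_j)\ge r_j^2\log(1/r_j)-C_pr_j^2$.
- If $r_j>\eta/e$, then $2c_j\ge\mathsf S_j-\frac12\ge\mathsf S_j-C_pr_j^2$.

So $2\sum_j(c_j-\delta_j)\ge\mathsf S-C_p\mathsf N$. Take the better of the two choices. ∎

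*Proof of Theorem 1(ii).* Let $p'=4/\delta$. Take $F$ from Lemma 5 and the $T_i$ from Lemma 3(b), and fix $Y$.

The $T_i$ span a subspace of $L^1(\rho_0)$ of dimension at most $m$. By Auerbach's lemma, this subspace has a basis $(e_l)$ of unit vectors whose coordinate functionals have norm $1$. So $|T_i|\le\|T_i\|_1\sum_l|e_l|$. Let
$$\mathcal X_1=\Big\{\sum_l|e_l|\le Km/\epsilon\Big\},\qquad g_i=T_i1_{\mathcal X_1}.$$
Markov's inequality gives $\rho_0(\mathcal X_1^c)\le\epsilon/K$. Therefore
$$\frac1n\sum_i\int_{\mathcal X_1^c}\Lambda_i\,d\rho_0\le\int_{\mathcal X_0\setminus\mathcal X_1}Z_n\,d\mu\le\epsilon+\int|Z_n-1|\,d\mu.\tag{5}$$
Interpolating between $L^1$ and $L^\infty$ gives $\|g_i\|_p\le2K^2\beta_i(Km/\epsilon)^{1/p'}$.

Put $\hat\Theta^2=\sup_{\|f\|_p\le1}\frac1n\sum_i\beta_i\,(Ff(y_i))^2$ and $\bar\beta=\frac1n\sum_i\beta_i$. Indices with $\beta_i=0$ have $g_i=0$. On the remaining indices, define the matrix
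$$H_{il}=\frac1n\sqrt{\beta_i/\beta_l}\;Fg_l(y_i).$$
It has rank at most $m$. Its Frobenius norm satisfies
$$\|H\|_F^2\le\hat\Theta^2\,\frac1n\sum_l\frac{\|g_l\|_p^2}{\beta_l}\le Cm^{2/p'}\hat\Theta^2\bar\beta.$$
Hence
$$\frac1n\sum_i\langle g_i,F(\cdot,y_i)\rangle=\operatorname{tr}H\le\sqrt m\,\|H\|_F\le Cm^{1/2+1/p'}\hat\Theta\,\bar\beta^{1/2}.$$
Since $|F|\le1$, this and (5) give
$$\frac1n\sum_i\langle\Lambda_i,F(\cdot,y_i)\rangle\le\frac1n\sum_i\|\Lambda_i-T_i\|_1+\epsilon+\int|Z_n-1|\,d\mu+Cm^{1/2+1/p'}\hat\Theta\,\bar\beta^{1/2}.$$

Now take expectations over $Y$. Lemmas 2 and 3, Cauchy–Schwarz and $\mathbb E\bar\beta\le K$ yield
$$\frac{1-\varepsilon}2\le1-\varepsilon-19\epsilon\le Cm^{1/2+1/p'}\big(\mathbb E\hat\Theta^2\big)^{1/2}.$$
By Lemma 4 with $G=F$ and $\Phi(z)=z$,
$$1\le Cm^{1+\delta/2}\Big(\|F\|_{p\to2}^2+p'\,\Omega\,\frac{\log^3(2n)}n\Big).$$
We have $\log\big(p'\log^3(2n)\big)\le\frac\delta2\log n+C_\delta$ and $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. Taking logarithms and using Lemma 5 proves the claim. ∎

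### A.4 Theorem 2(ii): Lower Bound for Nonnegative Features

Put $\tau=1/(2\sqrt k)$ and $p=1+\tau$, so that $p'=1+2\sqrt k$. Let
$$\mathcal T=\Big\{\tfrac12\sum_{j\le k}\big(g_{j,+}^2-g_{j,-}^2\big)\ge-\sqrt{k/\epsilon_0}\Big\},\qquad G=M^{1/p'}1_{\mathcal T}.$$
By Chebyshev's inequality, $P_0(\mathcal T^c)\le\epsilon_0$. Also $\|G(\cdot,y)\|_{p'}\le1$ for all $y$.

**Step 1: the norm of $G$.** We claim that
$$\|G\|_{p\to p'}^{p'}\le e^{-\mathsf W_k+C\sqrt k}.\tag{6}$$
Let $\varphi_c$ be the $N(0,c)$ density. Let $\varphi_{c,\tau}$ be the centered bivariate Gaussian density with variances $c$ and correlation $\tau$. For $j\le k$, take $c=(1-r_j)/(1-\tau)$ and
$$Q_j(u,v)=\varphi_{c,\tau}(u,v)\,\big[\varphi_c(u)\varphi_c(v)\big]^{-1/p}\big[\varphi_1(u)\varphi_1(v)\big]^{-1/p'}.$$
By (F1) and duality,
$$\iint f(u)g(v)\,\varphi_{c,\tau}(u,v)\,du\,dv\le\|f\|_{L^p(\varphi_c)}\|g\|_{L^p(\varphi_c)}.$$
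Multiplying $f$ and $g$ by $(\varphi_1/\varphi_c)^{1/p}$ turns this into $\|Q_j\|_{p\to p'}\le1$. Direct computation gives
$$Q_j^{p'}(u,v)\,\varphi_1(u)\varphi_1(v)=\frac{(1-\tau)(1-\tau^2)^{-p'/2}}{2\pi(1-r_j)}\,e^{-g_{j,-}^2},$$
$$M_j(u,v)\,\varphi_1(u)\varphi_1(v)=\frac{e^{-(g_{j,+}^2+g_{j,-}^2)/2}}{2\pi\sqrt{1-r_j^2}}.$$
Since $\frac12\log\frac{1+r_j}{1-r_j}=\operatorname{arsinh}s_j$, it follows that
$$\log\big(Q_j^{p'}/M_j\big)\ge\operatorname{arsinh}s_j-2\tau+\tfrac12\big(g_{j,+}^2-g_{j,-}^2\big).$$
Hence
$$0\le G\le e^{-(\mathsf W_k-C\sqrt k)/p'}\prod_{j\le k}Q_j\prod_{j>k}M_j^{1/p'}.$$
By Hölder's inequality, $\|M_j^{1/p'}\|_{p\to p'}\le1$. Now (F3) proves (6).

**Step 2: overlaps.** Take the $T_i$ from Lemma 3(b). Discard terms that vanish for all $i$, and normalize so that $\|f_l\|_1=1$. Then $\sum_l\psi_{il}\le2K^2\beta_i$. Define
$$o_{il}=\int\min\{\Lambda_i,\psi_{il}f_l\}\,1_{\mathcal T}(\cdot,y_i)\,d\rho_0.$$
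We have $\sum_l\min\{\Lambda_i,\psi_{il}f_l\}\ge\min\{\Lambda_i,T_i\}\ge\Lambda_i-|\Lambda_i-T_i|$. So Lemma 3, with $F=1_{\mathcal T}$, gives
$$\mathbb E\frac1n\sum_{i,l}o_{il}\ge1-\varepsilon-11\epsilon\ge\frac{1-\varepsilon}2.\tag{7}$$

Put $z_{il}=G(f_l^{1/p})(y_i)$, and note that $\|f_l^{1/p}\|_p=1$. From (3) and $\min\{a,b\}\le a^{1/p'}b^{1/p}$, we get
$$o_{il}\le\min\big\{\psi_{il},\ \ K^2\beta_i,\ \ \psi_{il}^{1/p}(K^2\beta_i)^{1/p'}z_{il}\big\}.$$
Let $\epsilon_1=(1-\varepsilon)/(8K^3)$ and $\Phi(z)=\min\{1,|z|/\epsilon_1\}^{p'/2}$. This function is $p'/(2\epsilon_1)$-Lipschitz. If $\psi_{il}\ge K^2\beta_i(z_{il}/\epsilon_1)^{p'}$, the third bound is at most $\epsilon_1\psi_{il}$. Otherwise, the first two bounds give $o_{il}\le K^2\beta_i\Phi(z_{il})^2$. In both cases,
$$o_{il}\le\epsilon_1\psi_{il}+K^2\beta_i\Phi(z_{il})^2.$$
The first terms contribute at most $(1-\varepsilon)/4$ to the left side of (7). Lemma 4 bounds the second terms, and we obtain
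$$1\le Cm\Big(\epsilon_1^{-p'}\|G\|_{p\to p'}^{p'}+p'^3\,\Omega\,\frac{\log^3(2n)}n\Big).$$
Since $p'\le3\sqrt k$, the claim follows from (6). ∎

## Appendix B. Approximation in Gaussian Space

### B.1 From Kernels to Attention Weights

**Lemma 6.** *Let $\hat M\ge0$ be a sum of $m$ products of a function of $x$ and a function of $y$. Suppose $\|\hat M-M\|_{L^1(\rho_0\otimes\nu_0)}\le\epsilon_0$. Then there is a kernel mixer of width $m$, independent of the task, whose loss is at most $\varepsilon$ for every $n$ satisfying (1). It is nonnegative if all the factors are.*

*Proof.* Set $\hat M(\cdot,y)$ to zero whenever $\|\hat M(\cdot,y)\|_1>2$. This keeps the product form and does not increase the error. Afterwards, $\|\hat M(\cdot,y)-M(\cdot,y)\|_1\le3$ for all $y$.

Use the kernel $\hat L=\hat M\omega$. Normalizing two nonnegative vectors gives
$$\sum_i|a_i-\hat a_i|\le\min\Big\{2,\ \frac{2\sum_i|\hat L-L_0|(x,y_i)}{nZ(x)Z_n(x)}\Big\}.$$
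By Lemmas 1 and 2, the event that $x\notin\mathcal X_0$ or $Z_n<1/2$ has probability at most $15\epsilon$. Its complement contributes at most
$$4\int_{\mathcal X_0}\frac{w_\mu}Z\int|\hat M-M|\,w_\rho\,d\nu_0\,d\rho_0\le4\big(K^3\epsilon_0+3\epsilon\big),$$
where we split the inner integral into $\mathcal Y_0$ and $\mathcal Y_0^c$. The loss is therefore at most $46\epsilon\le\varepsilon$. ∎

### B.2 Theorem 1(i): Squared Hermite Features

Put $b_j=\big(\sqrt{1+s_j^2}-1\big)/2$ and $\ell_j=\log(1+1/b_j)$. Let $H_k$ be the Hermite polynomials for the weight $e^{-u^2}$. The functions
$$e_{j,k}(u)=\frac{(2b_j+1)^{1/4}}{\sqrt{2^kk!}}\,H_k\Big(\sqrt{b_j+\tfrac12}\;u\Big)\,e^{-b_ju^2/2},\qquad k\ge0,$$
are orthonormal for the standard Gaussian measure. Mehler's formula states that
$$\sum_{k\ge0}\frac{t^k}{2^kk!}H_k(a)H_k(b)=(1-t^2)^{-1/2}\exp\frac{2tab-t^2(a^2+b^2)}{1-t^2}.$$
Apply it with $t=e^{-\ell_j/2}$, which satisfies $2t/(1+t^2)=r_j$. This gives
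$$\sqrt M=\sum_{\alpha\in\mathbb N_0^d}\sqrt{\pi_\alpha}\prod_je_{j,\alpha_j}(u_j)\,e_{j,\alpha_j}(v_j),\qquad\pi_\alpha=\prod_j\frac{e^{-\ell_j\alpha_j}}{1+b_j}.\tag{8}$$
Under the probability distribution $\pi$, the $\alpha_j$ are independent geometric variables. Their means are $b_j$ and their variances are $b_j(1+b_j)=s_j^2/4$.

Write $|\alpha|_\ell=\sum_j\ell_j\alpha_j$. Let $R$ be the part of (8) with
$$|\alpha|_\ell\le E:=\sum_j\ell_jb_j+\epsilon_0^{-1}\Big(\sum_j\ell_j^2s_j^2\Big)^{1/2}.$$
By Chebyshev's inequality, $\|R-\sqrt M\|_{L^2(\rho_0\otimes\nu_0)}\le\epsilon_0/2$. Since $\|R+\sqrt M\|_{L^2}\le2$, Cauchy–Schwarz gives $\|R^2-M\|_{L^1}\le\epsilon_0$.

As a function of $x$, the kernel $R^2$ is $\exp(-\sum_jb_ju_j^2)$ times a linear combination of the monomials $u^\alpha$ with $|\alpha|_\ell\le2E$. The Gaussian factor cancels on normalization. So Lemma 6 applies with
$$m=\#\{\alpha:|\alpha|_\ell\le2E\}\le e^{2E}\sum_\alpha e^{-|\alpha|_\ell}=e^{2E}\prod_j(1+b_j).$$

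It remains to estimate this count. First, $\log(1+b_j)\le\frac12\log(1+s_j^2)$. Second, $b\log(1+1/b)$ is increasing and $b_j\le s_j^2/4$, so
$$2b_j\ell_j\le\frac{s_j^2}2\log\Big(1+\frac4{s_j^2}\Big)\le\frac{s_j^2}2\log\big(1+s_j^{-2}\big)+\frac32r_j^2.$$
Third, $s_j\ell_j\le C_0r_j\log(e/r_j)$. For $s_j\le1$ this follows from $\ell_j\le2\log(2/r_j)$, and for $s_j>1$ it follows from $\ell_j\le1/b_j\le5/s_j$. Together these give
$$\log m\le\mathsf S+\tfrac32\mathsf N+C\sqrt{\mathsf V}.\qquad∎$$

### B.3 Theorem 2(i): Positive Random Features

Let $z_j\sim N(0,r_j)$ be independent for $j\le k$. Given $z$, draw $u_j$ and $v_j$ independently from $N(z_j,1-r_j)$. The resulting pairs are standard Gaussian with correlations $r_j$. So, with
$$f_z(u)=\prod_{j\le k}\frac{\varphi_{1-r_j}(u_j-z_j)}{\varphi_1(u_j)},$$
we have $M_{\le k}:=\prod_{j\le k}M_j=\mathbb E_zf_z(u)f_z(v)$. Draw $m$ independent copies $z^1,\dots,z^m$ of $z$, and put $\hat M=\frac1m\sum_lf_{z^l}(u)f_{z^l}(v)$.

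For each $(u,v)$, apply (F5) to $U=f_z(u)f_z(v)/M_{\le k}(u,v)$, and integrate against the law of $(u,v)$. This gives
$$\mathbb E\|\hat M-M_{\le k}\|_{L^1}\le2\Pr(U>t)+\sqrt{t/m},$$
where $\Pr$ is the joint law of $(z,u,v)$.

The variable $U$ is the ratio of the posterior density of $z$ to its prior density. The posterior of $z_j$ depends only on $u_j+v_j$, and these two Gaussian variables have squared correlation $2r_j/(1+r_j)$. Formula (2), applied to these pairs, shows that $\log U$ has mean $\mathsf W_k$ and variance at most $k$. So for some $m\le e^{\mathsf W_k+C\sqrt k}$, some realization satisfies $\|\hat M-M_{\le k}\|_{L^1}\le\epsilon_0/2$.

By Pinsker's inequality and (2),
$$\|M-M_{\le k}\|_{L^1}\le\Big(\sum_{j>k}s_j^2\Big)^{1/2}\le\epsilon_0/2.$$
Lemma 6 completes the proof. ∎

## Appendix C. Examples of Spectra

**The inequalities in Remark 4.** The first follows from $\mathsf S=(\mathsf S-C_\delta\mathsf N)+2C_\delta(\mathsf N/2)$. From $\log(1+a)\ge a/(1+a)$ we get $\mathsf S_j\ge r_j^2$, which gives the second. Also $\mathsf S_j\ge r_j^2\log(1/r_j)$. So the terms of $\mathsf V$ with $r_j\ge1/d$ sum to at most $2\mathsf S\log(ed)$. Each remaining term is at most $C_0/d$. This gives the third.

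**Proof of Corollary 1.** For a flat spectrum with $\sigma^2=o(d)$,
$$\mathsf S\sim\frac{\sigma^2}2\log\frac d{\sigma^2},\quad\mathsf N\le\sigma^2,\quad\sqrt{\mathsf V}=O\Big(\sigma\log\frac d{\sigma^2}\Big),\quad\kappa=o(\sigma^2),\quad\mathsf W_d\sim\sigma\sqrt d.$$
So (1) holds eventually. The first formula follows from Theorem 1 and $m_\pm\le n$, since $\delta$ is arbitrary.

The upper bound in the second formula follows from Theorem 2(i) with $k=d$ and from $m_+\le n$. Along subsequences with $\log d=o(\log n)$, the lower bound follows from Theorem 2(ii). Along subsequences with $\log n=O(\log d)$, we have $\sigma^2=O(\log d)$ and hence $\log n=o(\mathsf S)$. There $m_+\ge m_\pm=n^{1-o(1)}$. ∎

**Proof of Corollary 2.** Put $J=\lambda^{1/\theta}$, so that $s_j=(j/J)^{-\theta}$. For $j\le J$, the terms of $\mathsf S,\mathsf N,\mathsf V$ lie between a positive constant and $C_0\log(2s_j)$. For $j>J$, they are at most $C_0s_j^2\log^2(e/s_j)$. So all three sums are of order $J$, and Theorem 1 gives the first claim.

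For a fixed $c>0$, take $k=\lceil c\lambda^{2/(2\theta-1)}\rceil$. Then
$$\mathsf W_k\asymp J+\lambda\sum_{J<j\le k}j^{-\theta},\qquad\sqrt k\asymp c^{1/2}\lambda^{1/(2\theta-1)},\qquad\sum_{j>k}s_j^2=O\big(c^{1-2\theta}\big).$$
In the three cases, $\mathsf W_k$ is of order $J$, $\lambda\log\lambda$ and $c^{1-\theta}\lambda^{1/(2\theta-1)}$, respectively. Theorem 2(i) with large $c$ gives the upper bounds. For $\theta\ge1$ we have $\sqrt k=o(\mathsf W_k)$. For $1/2<\theta<1$, a small $c$ makes $C\sqrt k\le\mathsf W_k/2$. Theorem 2(ii) then gives the lower bounds. ∎
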